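# On the power of sphericity tests against dense, randomly oriented alternatives: a fourth-moment dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yao corrected John's sphericity test for observations $\Sigma^{1/2}X$ whose i.i.d. components have a finite fourth moment. In their simulations with a fixed sample size $n$, its power rises with the dimension $p$ and then levels off. We ask whether any test can do better. The components are real, with finite variance and an unknown law, and $\Sigma$ has a well-conditioned dense spectrum and Haar distributed eigenvectors. For fixed $n\ge2$ and components with finite weighted Fisher information, we prove that the power can tend to one as $p\to\infty$ if and only if the fourth moment is *infinite*. When it is finite, we find the limiting likelihood ratio against a spherical population, and hence an explicit ceiling on the power. When it is infinite, a Kolmogorov–Smirnov comparison of two observations is consistent. We also obtain detection boundaries for growing $n$. For smooth densities with tail index $\theta\in(2,4)$ and $p\asymp n$, the rate of John's test can be improved exactly when $\theta<8/3$. With eight moments and $p\gg n$, it can also be improved if a nonzero excess kurtosis is known.

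## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of a centred $p$-dimensional vector with covariance matrix $\Sigma$. The hypothesis of sphericity is $H_0:\Sigma=\sigma^2I$, with $\sigma^2$ unknown. The classical procedures are the likelihood ratio test [16] and John's test [11]. The latter uses
$$U=\frac{p\operatorname{tr}S_n^2}{(\operatorname{tr}S_n)^2}-1,$$
where $S_n$ is the sample covariance matrix.

Ledoit and Wolf [13] showed that John's test remains valid for normal data when $p/n\to y\in(0,\infty)$, and a variant based on U-statistics was proposed in [4]. Wang and Yao [20] considered the model $Y_j=\Sigma^{1/2}X_j$ with i.i.d. standardized components. For real components with finite excess kurtosis $\beta$, they proved that $nU-p\Rightarrow\mathcal N(1+\beta,4)$ under $H_0$. Li and Yao [14] extended this result to $p/n\to\infty$. In the power analyses of both papers, the alternative shifts the statistic by about $n(\omega-1)$, where $\omega=p\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2$.

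Wang and Yao conclude that their tests profit from large dimension. Their own simulations, partly reproduced in Table 1, suggest that this profit is limited.

**Table 1.** Empirical power of the corrected John's test for $n=64$ and Gamma components, from [20, Table 4]. The matrix $\Sigma$ is diagonal with entries $0.5$ and $1$.

| $p$ | 64 | 320 | 640 | 960 | 1280 |
|---|---|---|---|---|---|
| Half of the entries equal $0.5$ | 0.928 | 0.953 | 0.959 | 0.963 | 0.961 |
| A quarter of the entries equal $0.5$ | 0.590 | 0.612 | 0.627 | 0.626 | 0.619 |

Our aim is to decide whether such a plateau comes from the test or from the problem. We keep spectra of this dense kind and give $\Sigma$ uniformly random eigenvectors, so that a test cannot rely on a known eigenbasis. Let $\delta$ be the coefficient of variation of the eigenvalues of $\Sigma^{1/2}$. Then $\omega-1\asymp\delta^2$. The smoothness conditions $(F_1)$ and $(F_2)$ below are defined in Section 2.

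1. Let $n\ge2$ and $\delta$ be fixed, and assume $(F_1)$. Tests valid for all i.i.d. populations can have power tending to one if and only if the fourth moment is infinite. Otherwise their power has an explicit asymptotic ceiling below one.
2. Under $(F_1)$ and a finite fourth moment, the detection boundary is $\delta^{-2}\asymp n$, whatever the ratio $p/n$.
3. Under $(F_2)$, with tails of index $\theta\in(2,4)$ and $n=O(p)$, it is $\delta^{-2}\asymp n+(np)^{2/\theta}/\sqrt p$.
4. Under $(F_2)$, with eight moments, a known $\beta\ne0$ and $n=O(p)$, it is $\delta^{-2}\asymp\sqrt{np}$.

The moment assumption in [20] is thus exactly what stops dimension from replacing sample size.

The closest lower bounds concern normal data. Cai and Ma [1] found the minimax rate for testing $\Sigma=I$ when $p/n$ is bounded. Onatski, Moreira and Hallin [17] obtained the power envelope against spikes, and Hansen, Ploberger and Tong [8] study local optimality against dense alternatives. For non-normal noise, score transformations improve the detection of finite-rank signals [18, 12], and optimal tests are known for additive rank-one models [5]. Those results concern proportional dimensions and noise with many moments. Heavy tails have mostly been treated as a difficulty for calibration; see for instance [3]. We know of no earlier lower bound for the present model at a given non-normal population with $p\gg n$.

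The usual second-moment method is not used here. We join the alternative to a spherical population by a path, and compute the derivative of the law along it. The formula, given in the Appendix, combines Gaussian interpolation with infinitesimal rotations of a Haar matrix, a device familiar from Stein's method [2]. We estimate the derivative by Hoeffding's orthogonality argument [10].

Section 2 establishes the dichotomy. Section 3 lets the sample size grow, and Section 4 treats a known kurtosis. The lemmas are proved in Section 5, and Section 6 concludes.

## 2. The dichotomy for a fixed sample size

Write $Y=(Y_1,\dots,Y_n)=\Sigma^{1/2}X$, with $p\ge2$. The $N=np$ entries of $X$ are independent copies of a real variable $x$ with a fixed law $\nu$, mean $0$ and variance $1$. The alternatives are
$$\Sigma^{1/2}=\sigma A,\qquad A=I+\delta D,\qquad D=O\Lambda O^\top. \tag{2.1}$$
Here $O$ is a Haar orthogonal matrix independent of $X$, and $\Lambda$ is deterministic and diagonal. For a fixed $K\ge1$ we always assume
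$$\operatorname{tr}\Lambda=0,\quad \operatorname{tr}\Lambda^2=p,\quad \|\Lambda\|\le K,\quad 0<\delta\le K,\quad A\succeq I/K. \tag{2.2}$$
The spectra in Table 1 satisfy (2.2) with $K=2$, and with $\delta\approx0.172$ and $\delta\approx0.137$ respectively. Our tests are scale invariant and our lower bounds are unchanged by scaling, so we take $\sigma=1$.

Let $P_1$ be the law of $Y$ under (2.1). *Power* means the rejection probability under $P_1$, that is, the average power over $O$. A test is *valid at level* $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ whenever the entries of $Y$ are i.i.d.

Let $G$ be an independent $p\times n$ standard normal matrix, and let $P_0$ be the law of $X+\delta G$. This is a spherical population with i.i.d. entries. The lower bounds use the level of a test only at $P_0$.

For $k=1,2$, we say that $\nu$ satisfies $(F_k)$ if it has a density $f$ such that $f,\dots,f^{(k-1)}$ are locally absolutely continuous and
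$$\int(1+t^4)\,\frac{f^{(r)}(t)^2}{f(t)}\,dt<\infty,\qquad 1\le r\le k .$$
The standardized normal and logistic laws satisfy $(F_2)$, and so do Student laws with more than two degrees of freedom. The Gamma law used in [20] satisfies $(F_1)$.

Constants $c,C>0$ depend only on $K$ and $\nu$. The total variation norm of a signed measure is $\|\cdot\|_1$. Lévy's inequality on the sphere and polarization give the following fact.

**(H)** Let $M=OM_0O^\top$, with $M_0$ deterministic and symmetric, and let $u,v$ be fixed unit vectors. Then
$$\mathbb P\big(|u^\top Mv-p^{-1}(\operatorname{tr}M)\,u^\top v|>t\|M\|/\sqrt p\big)\le Ce^{-ct^2}.$$

### 2.1. Finite fourth moment: a ceiling on the power

Suppose that $\beta=\mathbb Ex^4-3$ is finite. Let $\mathbf x,\mathbf g\in\mathbb R^n$ be the first rows of $X$ and $G$, and put
$$q=(\mathbf x\mathbf x^\top-I,\ \mathbf x\mathbf g^\top,\ \mathbf g\mathbf g^\top-I),\qquad u(\mathbf y)=\mathbb E[q\mid \mathbf x+\delta\mathbf g=\mathbf y].$$
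We regard these as vectors, keeping one copy of each entry of a symmetric block. Let $C_0=\operatorname{Cov}(q)$ and $\Gamma_0=\operatorname{Cov}(u(\mathbf x+\delta\mathbf g))$. The matrix $C_0$ is diagonal, and it is invertible when $\nu$ has a density. With $\mathbf y_1,\dots,\mathbf y_p$ the rows of the data, set
$$R=p^{-1/2}\sum_{i=1}^pu(\mathbf y_i).$$

Assume that $p^{-1}\operatorname{tr}\Lambda^k\to\lambda_k$ for $k=3,4$. Let $\Xi_0,\dots,\Xi_3$ be independent symmetric $n\times n$ matrices with independent centred normal entries on and above the diagonal. The off-diagonal variances are $1$. The diagonal variances are $2+\beta$ for $\Xi_0$ and $2$ for the others. Put
$$\Xi'=\lambda_3\Xi_1+(\lambda_4-1-\lambda_3^2)^{1/2}\,\Xi_2,\qquad C_1=\operatorname{Cov}(\Xi_0,\ \Xi_1,\ \Xi_0+\Xi'),$$
$$\Gamma_1=\Gamma_0+\Gamma_0C_0^{-1}(C_1-C_0)C_0^{-1}\Gamma_0. \tag{2.3}$$

**Theorem 2.1.** *Assume $(F_1)$ and $\mathbb Ex^4<\infty$. Let $n$ and $\delta$ be fixed, and let $p\to\infty$ with $p^{-1}\operatorname{tr}\Lambda^k\to\lambda_k$ for $k=3,4$. Then $\gamma_0=\mathcal N(0,\Gamma_0)$ and $\gamma_1=\mathcal N(0,\Gamma_1)$ are equivalent, and under $P_0$,*
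$$R\Rightarrow\gamma_0,\qquad \frac{dP_1}{dP_0}=\frac{d\gamma_1}{d\gamma_0}(R)+o_P(1). \tag{2.4}$$
*Hence $P_0$ and $P_1$ are mutually contiguous. The largest power of a test with level $\alpha$ at $P_0$ converges to $\pi(\alpha)<1$, the Neyman–Pearson power for $\gamma_0$ against $\gamma_1$.*

The function $u$ is explicit. If $f_\delta$ is the density of the scalar $y=x+\delta g$, then
$$\mathbb E[g\mid y]=-\delta f_\delta'(y)/f_\delta(y),\qquad \mathbb E[g^2-1\mid y]=\delta^2f_\delta''(y)/f_\delta(y).$$

For normal $\nu$, the statistic $R$ is equivalent to $Y^\top Y$, and (2.3) gives $\Gamma_1=\omega\Gamma_0$, with $\omega$ replaced by its limit. Then $\pi(\alpha)=\mathbb P(\omega\chi^2_k>\chi^2_{k,1-\alpha})$, where $k=n(n+1)/2$. For $n=64$, $\alpha=0.05$ and the two spectra of Table 1, these ceilings are about $0.96$ and $0.61$.

The main ingredient is an estimate along the path
$$X+\delta G_s,\qquad G_s=sDX+\sqrt{1-s^2}\,G,\qquad 0\le s\le1 .$$
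We denote the law of $X+\delta G_s$ by $P_s$, in agreement with the notation above.

**Lemma 2.1.** *The following bounds hold for all $n\ge1$ and $p\ge2$.*

*(i) Under $(F_1)$ and $\mathbb Ex^4<\infty$, for $0\le s\le t\le1$,*
$$\|P_t-P_s\|_1\le C(n\delta^2+\sqrt n\,\delta)(\arcsin t-\arcsin s).$$

*(ii) For $\tau\in[1,\infty]$, let $m_4(\tau)=\mathbb Ex^4\mathbf 1_{|x|\le\tau}$ and $m_2(\tau)=\mathbb Ex^2\mathbf 1_{|x|>\tau}$. Under $(F_2)$,*
$$\|P_1-P_0\|_1\le C\delta^2\big(n+\sqrt{n\,m_4(\tau)}+n\sqrt p\,m_2(\tau)\big).$$

Section 5.1 contains the proof of the lemma.

*Proof of Theorem 2.1.* The convergence of $R$ is the central limit theorem. In the first three steps we fix $s<1$ and put $r=\sqrt{1-s^2}$.

*Step 1: the Gram matrix of $(X,G_s)$.* Let
$$S^s=(S_1,S_2^s,S_3^s)=p^{-1/2}(X^\top X-pI,\ X^\top G_s,\ G_s^\top G_s-pI).$$
Then $S_1\Rightarrow\Xi_0$ and $(S_2^s,S_3^s)=(0,s^2S_1)+V+V'$, where
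$$V=p^{-1/2}\big(sX^\top DX,\ s^2X^\top(D^2-I)X\big),$$
$$V'=p^{-1/2}\big(rX^\top G,\ sr(X^\top DG+G^\top DX)+r^2(G^\top G-pI)\big).$$

Given $X$, the matrix $O^\top X$ has the law of $Z(Z^\top Z)^{-1/2}(X^\top X)^{1/2}$, with $Z$ a standard normal $p\times n$ matrix. The factor to the right of $Z$ tends to $I_n$ in probability. Both $\Lambda$ and $\Lambda^2-I$ are bounded and have trace zero. By Lindeberg's theorem, the conditional law of $V$ therefore converges weakly, in probability, to that of $(s\Xi_1,s^2\Xi')$. The same argument gives $p^{-1}[X,DX]^\top[X,DX]\to I_{2n}$ in probability.

Now condition on $(X,D)$. Let $\Pi$ be the projection onto a $2n$-dimensional space containing the columns of $X$ and $DX$. The normalized Wishart matrix $p^{-1/2}(G^\top(I-\Pi)G-pI)$ is independent of $\Pi G$. It converges to $\Xi_3$ in total variation, by Stirling's formula and Scheffé's lemma, so we may replace it by $\Xi_3$. Given $\Pi G$, the term $p^{-1/2}G^\top\Pi G=o_P(1)$ is then a small translation of a nondegenerate normal law, and can be dropped at a cost $o(1)$ in total variation.

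What remains of $V'$ is normal with a convergent covariance. Thus the conditional law of $V'$ converges in total variation, in probability, to the nondegenerate law of
$$\big(rZ_1,\ sr(Z_2+Z_2^\top)+r^2\Xi_3\big),$$
where $Z_1,Z_2$ are further independent standard normal $n\times n$ matrices.

Let $Q_s(\xi,\cdot)$ be the law of $(0,s^2\xi)$ plus the independent limits of $V$ and $V'$. Convolution with a density turns weak convergence into convergence in total variation. Hence
$$\mathbb E\,\big\|\mathcal L(S_2^s,S_3^s\mid X)-Q_s(S_1,\cdot)\big\|_1\to0. \tag{2.5}$$
Let $\mathcal N(0,C_s)$ be the law with first block $\Xi_0$ and conditional law $Q_s(\Xi_0,\cdot)$ for the other blocks. The matrix $C_s$ is invertible, agrees with $C_0$ at $s=0$, and tends to $C_1$ as $s\to1$.

*Step 2: the joint likelihood ratio.* Given $X$, the law of $G_s$ is invariant under the orthogonal maps that fix the columns of $X$. The orbits of this group are the level sets of $(S_2^s,S_3^s)$. So the conditional law of $G_s$ given $(X,S^s)$ is the uniform law on an orbit, whatever the value of $s$.

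Let $\ell=d\mathcal N(0,C_s)/d\mathcal N(0,C_0)$ and $\ell_M=\min(\ell,M)$. Put $\varepsilon_M=\int(\ell-\ell_M)\,d\mathcal N(0,C_0)$, which tends to zero as $M\to\infty$. Applying (2.5) at $s$ and at $0$ gives
$$
\begin{aligned}
\big\|\mathcal L(X,G_s)-\ell_M(S^0)\,\mathcal L(X,G)\big\|_1
&\le\mathbb E\big\|Q_s(S_1,\cdot)-\ell_M(S_1,\cdot)Q_0(S_1,\cdot)\big\|_1+o(1)\\
&=\varepsilon_M+o(1).
\end{aligned}\tag{2.6}
$$
The last equality holds because the norm inside the expectation is a bounded continuous function of $S_1$.

*Step 3: passing to the observed data.* Given $X+\delta G$, the vector $S^0-R$ is a normalized sum of independent centred vectors. Its conditional covariance tends to $C_0-\Gamma_0$ by the law of large numbers. The Lindeberg sum tends to zero in expectation, since $\mathbb E\|q\|^2<\infty$. As $R$ is tight and $\ell_M$ is bounded and continuous,
$$\mathbb E[\ell_M(S^0)\mid X+\delta G]-h(R)\to0\quad\text{in }L^1,$$
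where $h(\eta)=\mathbb E\,\ell_M(\eta+\zeta)$ and $\zeta\sim\mathcal N(0,C_0-\Gamma_0)$.

Take $\eta\sim\gamma_0$ independent of $\zeta$. Weighting by $\ell(\eta+\zeta)$ gives $\eta+\zeta$ the covariance $C_s$ and preserves the conditional law of $\eta$ given $\eta+\zeta$. By Gaussian regression, it gives $\eta$ the law $\gamma_s=\mathcal N(0,\Gamma_s)$, where $\Gamma_s$ is defined by (2.3) with $C_s$ in place of $C_1$.

Combining this with (2.6), for every $\varepsilon>0$ we have found a bounded continuous $h$ such that
$$\limsup_{p\to\infty}\|P_s-h(R)P_0\|_1\le\varepsilon,\qquad \|\gamma_s-h\gamma_0\|_1\le\varepsilon. \tag{2.7}$$

*Step 4: the end of the path.* For $s,t<1$, relation (2.7), the convergence of $R$ and Lemma 2.1(i) yield
$$\|\gamma_t-\gamma_s\|_1\le\liminf_{p\to\infty}\|P_t-P_s\|_1\le Cn\,|\arcsin t-\arcsin s|.$$
So $\gamma_s$ converges in total variation as $s\to1$. Its limit is $\gamma_1$, because $\Gamma_s\to\Gamma_1$. Therefore $\gamma_1\ll\gamma_0$, and the two normal laws are equivalent. Another use of Lemma 2.1(i) extends (2.7) to $s=1$.

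The statistic $R$ lies in the range of $\Gamma_0$, on which $d\gamma_1/d\gamma_0$ is continuous. Also $P_1\ll P_0$, since $P_1$ has a density and $P_0$ has a positive density. Markov's inequality and (2.7) now give (2.4).

The limit of $L=dP_1/dP_0$ is positive with mean one, so contiguity follows from Le Cam's first lemma [19, Lemma 6.4]. Finally, the Neyman–Pearson power equals
$$\inf_{0\le t\le1/\alpha}\{t\alpha+1-\mathbb E_{P_0}\min(L,t)\},$$
which converges to $\pi(\alpha)$. This limit is below one because $\gamma_0\ll\gamma_1$. $\square$

**Remark 2.1.** Some regularity is necessary. Under $P_1$ we have $X_1^\top Y_2=X_2^\top Y_1$. If $\nu$ is discrete and $n\ge2$, then $P_1$ is carried by countably many proper subspaces and is singular with respect to $P_0$.

### 2.2. Infinite fourth moment: two observations suffice

Let $n\ge2$. Let $(i_*,j_*)$ be the position of the largest $|Y_{ij}|$, with ties broken by independent uniform marks. Delete row $i_*$, and let $\widehat F_j$ be the empirical distribution function of the remaining entries of column $j$. Reading column indices modulo $n$, define
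$$T_{KS}=\sqrt{p-1}\,\sup_t|\widehat F_{j_*}(t)-\widehat F_{j_*+1}(t)|.$$
The *KS test* rejects when $T_{KS}>\sqrt{2\log(4/\alpha)}$. The choice of $j_*$ matters only in Section 3.

**Theorem 2.2.** *The KS test is valid at level $\alpha$. If $\mathbb Ex^4=\infty$, and $n\ge2$ and $\delta$ are fixed, then $T_{KS}\to\infty$ in probability under $P_1$ as $p\to\infty$.*

Neither a density nor regularity of the tails is needed. Together with Theorem 2.1, applied along subsequences on which $p^{-1}\operatorname{tr}\Lambda^3$ and $p^{-1}\operatorname{tr}\Lambda^4$ converge, this gives the dichotomy.

**Corollary 2.1.** *Assume $(F_1)$, and fix $n\ge2$, $\delta$ and $\alpha$. There are valid level-$\alpha$ tests whose power against (2.1) tends to one as $p\to\infty$ if and only if $\mathbb Ex^4=\infty$.*

The mechanism is as follows. The rotation spreads the energy of $X_j$ over all coordinates, so $Y_j$ resembles $X_j$ plus normal noise of variance
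$$v_j=\delta^2\|X_j\|^2/p.$$
A bounded statistic measures this variance with precision $p^{-1/2}$. The differences between the $v_j$ are of larger order exactly when the fourth moment is infinite.

To make this precise, let
$$\varphi(t)=e^{-t^2/4},\qquad \bar\varphi_j=p^{-1}\sum_i\varphi(Y_{ij}),\qquad m(v)=\mathbb E\varphi(x+\sqrt v\,g),$$
with $g$ standard normal and independent of $x$. Let $d_j$ be the Kolmogorov distance between $\nu$ and the empirical law of the entries of $X_j$.

**Lemma 2.2.** *For every $j$,*
$$\mathbb E\big[\,|\bar\varphi_j-m(v_j)|\ \big|\ X\big]\le C\sqrt{(1+v_j)/p}+2d_j .$$
*Moreover, $|m(v)-m(v')|\ge c\min(|v-v'|,1)$ whenever $\min(v,v')\le2K^2$.*

This is proved in Section 5.2.

*Proof of Theorem 2.2.* Suppose that the entries of $Y$ are i.i.d. Given the position, value and mark of the largest one, the other entries are again i.i.d. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [15] states that the empirical distribution function of $k$ such variables deviates from the true one by more than $t/\sqrt k$ with probability at most $2e^{-2t^2}$. Hence $\mathbb P(T_{KS}>2t)\le4e^{-2t^2}$, which proves validity.

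For the power we keep $n$ fixed, but allow $\delta$ to vary subject to
$$\mathbb E\min\{\delta^4(x^2-x'^2)^2,\,p\}\to\infty, \tag{2.8}$$
where $x'$ is an independent copy of $x$. For fixed $\delta$, this follows from $\mathbb Ex^4=\infty$.

Esseen's inequality [7] states that, for i.i.d. $\xi_i$ and $\lambda>0$,
$$\sup_t\mathbb P\Big(\Big|\sum_{i\le p}\xi_i-t\Big|\le\lambda\Big)\le C\Big(p\,\mathbb E\min\{(\xi_1-\xi_2)^2/\lambda^2,1\}\Big)^{-1/2}.$$
Take $\xi_i=\delta^2x_{ij}^2$ and $\lambda=L\sqrt p$, with $L$ arbitrary. By (2.8), $\sqrt p\,|v_j-v_l|\to\infty$ in probability for all $j\ne l$. Also $v_j\le2K^2$ with probability tending to one, and $d_j=O_P(p^{-1/2})$. Lemma 2.2 gives $\sqrt p\,\min_{j\ne l}|\bar\varphi_j-\bar\varphi_l|\to\infty$ in probability.

Since $0\le\varphi\le1$ and $\varphi$ has total variation $2$,
$$T_{KS}\ge\sqrt{p-1}\,\big(\tfrac12|\bar\varphi_{j_*}-\bar\varphi_{j_*+1}|-p^{-1}\big). \tag{2.9}$$
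The conclusion follows. $\square$

## 3. Detection boundaries when the sample size grows

We need a version of John's test that requires no fourth moment. Put $n'=\lfloor n/2\rfloor$ and $\tilde Y_j=(Y_{2j}-Y_{2j-1})/\sqrt2$ for $j\le n'$. Define
$$T_R=\sum_{i\ne k}\sum_{j\ne l}\tilde Y_{ij}\tilde Y_{kj}\tilde Y_{il}\tilde Y_{kl},\qquad \hat\sigma^2=\frac1{n'p}\sum_{i,j}\tilde Y_{ij}^2 .$$
The *rectangle test* rejects when $T_R>2\alpha^{-1/2}n'p\,\hat\sigma^4$. Statistics of this type are well known [4, 9]. The *combined test* rejects when the KS test or the rectangle test does, each at level $\alpha/2$.

**Theorem 3.1.** *The combined test is valid at level $\alpha$. Let $p\to\infty$, with $n\ge2$ and $\delta$ depending on $p$. Consider either of the following cases.*

*(i) $(F_1)$ holds, $\mathbb Ex^4<\infty$, and $\Delta=n\delta^2$.*

*(ii) $(F_2)$ holds, $n=O(p)$, and for some $\theta\in(2,4)$,*
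$$ct^{-\theta}\le\mathbb P(|x|>t)\le Ct^{-\theta}\quad(t\ge1), \tag{3.1}$$
*and $\Delta=\delta^2\big(n+(np)^{2/\theta}/\sqrt p\big)$.*

*If $\Delta\to0$, every test with level $\alpha+o(1)$ at $P_0$ has power at most $\alpha+o(1)$. If $\Delta\to\infty$, the power of the combined test tends to one.*

By (i), the scale $\delta^2\asymp1/n$ of John's test cannot be improved at any single population satisfying $(F_1)$ and the moment assumption of [20], however large $p$ is.

In (ii), suppose that $p\asymp n^a$ with $a\ge1$. The second term of $\Delta$ is of larger order than the first exactly when
$$\theta<\frac{4(a+1)}{a+2}.$$
This threshold equals $8/3$ in the proportional regime of [20], and it increases to $4$ as $a\to\infty$.

The upper bounds rest on two lemmas, proved in Sections 5.3 and 5.4.

**Lemma 3.1.** *The rectangle test is valid at level $\alpha$. For every $\nu$ with mean $0$ and variance $1$, its power tends to one if $p\to\infty$ and $n\delta^2\to\infty$.*

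**Lemma 3.2.** *Assume (3.1) with $\theta\in(2,4)$. If $p\to\infty$, $2\le n=O(p)$ and $\delta^2N^{2/\theta}/\sqrt p\to\infty$, then $T_{KS}\to\infty$ in probability under $P_1$.*

*Proof of Theorem 3.1.* Validity follows from Theorem 2.2 and Lemma 3.1.

In case (i), Lemma 2.1(i) gives $\|P_1-P_0\|_1\le C(\Delta+\sqrt\Delta)$. In case (ii), take $\tau=N^{1/\theta}$. Then $m_4(\tau)\le CN^{4/\theta-1}$ and $m_2(\tau)\le CN^{2/\theta-1}$, so Lemma 2.1(ii) gives $\|P_1-P_0\|_1\le C\Delta$. This proves both lower bounds.

If $\Delta\to\infty$, every subsequence has a further subsequence along which Lemma 3.1 or Lemma 3.2 applies. $\square$

## 4. The case when the kurtosis is known

The null limits in [20] are unchanged when $\beta$ is replaced by a consistent estimate. The attainable power, however, depends on whether $\beta$ is known. Let
$$\hat\mu_k=N^{-1}\sum_{i,j}Y_{ij}^k,\qquad \hat\beta=\hat\mu_4/\hat\mu_2^2-3 .$$
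Consider the test that rejects when $\sqrt N|\hat\beta-\beta|>L$. By Chebyshev's inequality, a large constant $L$ gives level at most $\alpha$ over all spherical populations whose standardized components have excess kurtosis $\beta$ and an eighth moment below a given bound.

**Theorem 4.1.** *Assume $\mathbb Ex^8<\infty$ and $\beta\ne0$. Let $p\to\infty$, with $n\ge1$ arbitrary. If $\sqrt{np}\,\delta^2\to\infty$, the power of this test tends to one. If $(F_2)$ also holds, then*
$$\|P_1-\nu^{\otimes N}\|_1\le C\delta^2(n+\sqrt{np}).$$
*In that case, when $n=O(p)$ and $\sqrt{np}\,\delta^2\to0$, every level-$\alpha$ test has power at most $\alpha+o(1)$, even if $\nu$ is known.*

The test uses the classical fact that mixing independent variables shrinks their kurtosis [6]. In the present setting this takes the following form, proved in Section 5.5.

**Lemma 4.1.** *If $\mathbb Ex^8<\infty$ and $p\to\infty$, then under $P_1$,*
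$$\hat\beta=\beta(1+\delta^2)^{-2}+O_P(\delta^2/p+N^{-1/2}).$$

*Proof of Theorem 4.1.* The first claim follows from Lemma 4.1.

For the second, let $F$ be smooth with bounded derivatives and $|F|\le1$. The heat equation and two integrations by parts give
$$\Big|\frac d{dt}\mathbb EF(X+\sqrt t\,G)\Big|=\frac12\Big|\mathbb E\,F(X+\sqrt t\,G)\sum_{i,j}\frac{f''}{f}(x_{ij})\Big|\le C\sqrt N .$$
Hence $\|P_0-\nu^{\otimes N}\|_1\le C\delta^2\sqrt N$. It remains to add the bound of Lemma 2.1(ii) with $\tau=\infty$. $\square$

## 5. Additional proofs

### 5.1. Proof of Lemma 2.1

It suffices to bound the variation in $s$ of $\mathbb EF(X+\delta G_s)$, for smooth $F$ with bounded derivatives and $|F|\le1$. Put
$$A_s=I+s\delta D,\qquad \delta_s=\delta\sqrt{1-s^2},\qquad H=F(A_sX+\delta_sG).$$
Let $a,b,c,d$ range over the $N$ positions of $X$. Write $\partial_a=\partial/\partial x_a$ and $z_{cd}=x_cx_d-\mathbf 1_{c=d}$. Proposition A.1 states that, for $s<1$,
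$$\frac d{ds}\mathbb EH=s\delta^2\,\mathbb E\sum_{a,b,c,d}t_{abcd}\,z_{cd}\,\partial_a\partial_bH, \tag{5.1}$$
where the coefficients depend only on $(s,\delta,D)$ and satisfy
$$\sum_{a,b,c,d} t_{abcd}^2\le Cn^2,\qquad\sum_{a,c,d}t_{aacd}^2\le Cn,\qquad\max_c\sum_{a,b}t_{abcc}^2\le\frac Cp. \tag{5.2}$$
We work conditionally on $D$.

Let $\partial^*h=-(hf)'/f$, and let $\partial_a^*$ be this operator acting on $x_a$. Take $h\in\{1,x,x^2-1\}$. Under $(F_k)$, the function $(\partial^*)^kh$ belongs to $L^2(\nu)$, and $hf$ has $k$ integrable derivatives. Integration by parts against bounded smooth functions with bounded derivatives is therefore legitimate. In particular, $(\partial^*)^kh$ has mean zero.

It follows that $\partial_a^*\partial_b^*z_{cd}$ is a product of centred factors, one for each distinct position in $\{a,b,c,d\}$. The same holds for $\partial_a^*z_{cd}$ and $\{a,c,d\}$. Square integrable products $\eta_{abcd}$ of this kind are orthogonal when their sets of positions differ. Each set comes from at most $4^4$ quadruples, so
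$$\mathbb E\Big(\sum t_{abcd}\,\eta_{abcd}\Big)^2\le4^4\sum t_{abcd}^2\,\mathbb E\eta_{abcd}^2. \tag{5.3}$$

*Part (i).* In the terms of (5.1) with $a\ne b$, integrate by parts in $x_a$ and in $x_b$. All factors of $\partial_a^*\partial_b^*z_{cd}$ lie in $L^2(\nu)$. By (5.2) and (5.3), these terms contribute at most $C\delta^2n$.

For $a=b$, we put one derivative on $G$. On functions of $A_sX+\delta_sG$ we have $\partial_a=\delta_s^{-1}(A_s\nabla_G)_a$. Hence
$$\mathbb E\sum_{a,c,d}t_{aacd}z_{cd}\,\partial_a^2H=\delta_s^{-1}\,\mathbb E\,H\sum_a(A_sG)_aW_a,\qquad W_a=\sum_{c,d}t_{aacd}\,\partial_a^*z_{cd}.$$
The sum over $a$ on the right has second moment at most $\|A_s\|^2\sum_a\mathbb EW_a^2\le Cn$. Therefore
$$\Big|\frac d{ds}\mathbb EH\Big|\le C\delta^2\Big(n+\frac{\sqrt n}{\delta_s}\Big)\le\frac{C(n\delta^2+\sqrt n\,\delta)}{\sqrt{1-s^2}} .$$
Integration in $s$ proves (i), since $\mathbb EH$ is continuous at $s=1$.

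*Part (ii).* Now integrate by parts twice in $X$ in every term. This gives
$$\Big|\frac d{ds}\mathbb EH\Big|\le\delta^2\,\mathbb E\Big|\sum t_{abcd}\,\partial_a^*\partial_b^*z_{cd}\Big|.$$
The only factor that may fail to lie in $L^2(\nu)$ is an undifferentiated $x_c^2-1$. It occurs when $c=d\notin\{a,b\}$. The other terms together have $L^2$ norm at most $Cn$.

The exceptional terms sum to $\sum_c(x_c^2-1)W_c'$, where
$$W_c'=\sum_{a\ne c,\ b\ne c}t_{abcc}\,\partial_a^*\partial_b^*1.$$
This variable is independent of $x_c$, and $\mathbb EW_c'^2\le C/p$. Write $x^2-1=h_1+h_2$, where $h_1$ and $h_2$ are the centred versions of $x^2\mathbf 1_{|x|\le\tau}$ and $x^2\mathbf 1_{|x|>\tau}$. By (5.3) for $h_1$, and the triangle inequality for $h_2$,
$$\mathbb E\Big(\sum_ch_1(x_c)W_c'\Big)^2\le\frac{CNm_4(\tau)}p,\qquad \mathbb E\Big|\sum_ch_2(x_c)W_c'\Big|\le\frac{CNm_2(\tau)}{\sqrt p}.$$
Since $N=np$, this proves (ii). $\square$

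### 5.2. Proof of Lemma 2.2

Condition on $X$ and write $X_j=\|X_j\|e$, with $e$ a unit vector. Then $Y_j=X_j+\sqrt{v_j}\,\sqrt p\,De$.

Decompose $De=ae+bw$, where $a=e^\top De$, $b\ge0$ and $b^2=e^\top D^2e-a^2$. By invariance, $w$ may be taken uniform on the unit sphere of $e^\perp$ and independent of $(a,b)$. Fact (H) gives $\mathbb Ea^2+\mathbb E(b-1)^2\le C/p$.

Let $\zeta\sim\mathcal N(0,1)$ and $\chi\sim\chi_{p-1}$ be independent of each other and of everything else. Then $Z=\zeta e+\chi w$ is standard normal, and
$$\mathbb E\|\sqrt p\,De-Z\|^2=\mathbb E(\sqrt p\,a-\zeta)^2+\mathbb E(\sqrt p\,b-\chi)^2\le C.$$

As $\varphi$ is Lipschitz, replacing $Y_j$ by $X_j+\sqrt{v_j}Z$ changes $\bar\varphi_j$ by at most $C\sqrt{v_j/p}$ in conditional $L^1$. The new average has conditional variance at most $1/p$. Its conditional mean is $p^{-1}\sum_i\varphi_{v_j}(x_{ij})$, where $\varphi_v(t)=\mathbb E\varphi(t+\sqrt v\,g)$. Every $\varphi_v$ has total variation at most $2$, so this mean is within $2d_j$ of $m(v_j)$. The first claim follows.

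For the second, put $\xi=x^2/(2+v)$. Then $m(v)=\sqrt{2/(2+v)}\,\mathbb Ee^{-\xi/2}$, and
$$m'(v)=-2^{-1/2}(2+v)^{-3/2}\,\mathbb E(1-\xi)e^{-\xi/2}.$$
We have $(1-\xi)e^{-\xi/2}\ge1-3\xi/2$ and $\mathbb E\xi\le1/2$. Hence $m'(v)\le-c(2+v)^{-3/2}$ for all $v\ge0$, which proves the claim. $\square$

### 5.3. Proof of Lemma 3.1

To lighten the notation, write $n$ for $n'$ and $X$ for the differenced array. Its entries are i.i.d. with mean $0$ and variance $1$.

*Level.* If the entries of $Y$ are i.i.d., those of $\tilde Y$ are i.i.d. and symmetric. Condition on the multiset of their absolute values. The signs are then independent and uniform, and the arrangement is uniformly random.

Each of the $\binom p2\binom n2$ rectangles appears four times in $T_R$, and distinct rectangles give orthogonal products. By Maclaurin's inequality, each product has conditional second moment at most $\hat\sigma^8$. The conditional second moment of $T_R$ is thus at most $4n^2p^2\hat\sigma^8$, and Markov's inequality gives the level.

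*Power.* Condition on $D$. Let $\mathcal M(Z)$ be $AZA$ with its diagonal set to zero. This linear map has bounded operator norm for the Frobenius inner product, and
$$T_R=\sum_{j\ne l}\langle\mathcal M(X_jX_j^\top),\mathcal M(X_lX_l^\top)\rangle.$$
Let $B_j$ be the off-diagonal part of $X_jX_j^\top$. It is centred, and $\mathbb E\langle Z,B_j\rangle^2\le2\|Z\|_F^2$ for every $Z$. Put $M_k=\mathcal M(e_ke_k^\top)$, so that $\|M_k\|_F\le C\delta$, and put $w_{kr}=\langle M_k,M_r\rangle$. Then $T_R=T_1+2T_2+T_3$, where
$$T_1=\sum_{j\ne l}\langle\mathcal MB_j,\mathcal MB_l\rangle,\qquad T_2=\sum_{j,k}x_{kj}^2\Big\langle M_k,\mathcal M\sum_{l\ne j}B_l\Big\rangle,$$
$$T_3=\sum_{k,r}w_{kr}\sum_{j\ne l}x_{kj}^2x_{rl}^2 .$$

The operator $\mathcal M^*\mathcal M$ acts on a space of dimension $p^2$, so its Hilbert–Schmidt norm is at most $Cp$. Thus $\mathbb ET_1^2\le Cn^2p^2$. Independence gives $\mathbb E|T_2|\le Cn^{3/2}p\delta$. Since $n\delta^2\to\infty$, both terms are $o_P(n^2p\delta^2)$.

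Next, $w_{kk}\le C\delta^2$ and $w_{kr}=\Sigma_{kr}^2-\sum_iA_{ik}^2A_{ir}^2$. Moreover,
$$\sum_{k\ne r}\Sigma_{kr}^2\le Cp\delta^2,\qquad \sum_{k\ne r}A_{ik}^2A_{ir}^2\le2\Sigma_{ii}\sum_{k\ne i}A_{ik}^2\le C\delta^2 .$$
Therefore $\sum|w_{kr}|\le Cp\delta^2$. As $n\to\infty$, the law of large numbers for U-statistics gives $n^{-2}\sum_{j\ne l}x_{kj}^2x_{rl}^2\to1$ in $L^1$, both for $k=r$ and for $k\ne r$. Since $\sum_{k,r} w_{kr}=\sum_{i\ne k}\Sigma_{ik}^2$,
$$T_3=n^2\sum_{i\ne k}\Sigma_{ik}^2+o_P(n^2p\delta^2).$$

The eigenvalues of $A$ are at least $1/K$ and have variance $\delta^2$. Hence $\|\Sigma-(1+\delta^2)I\|_F^2\ge4p\delta^2/K^2$. On the other hand, (H) gives
$$\mathbb E\sum_i(\Sigma_{ii}-1-\delta^2)^2\le C\delta^2. \tag{5.4}$$
So $T_R\ge cn^2p\delta^2$ with probability tending to one, while the critical value is $O_P(np)$. $\square$

### 5.4. Proof of Lemma 3.2

By passing to subsequences, we may assume that $n$ is constant or tends to infinity. If it is constant, the left side of (2.8) is at least
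$$p\,\mathbb P(|x^2-x'^2|>\sqrt p/\delta^2)\ge cp\,(\delta^2/\sqrt p)^{\theta/2}\to\infty,$$
and the proof of Theorem 2.2 applies.

Suppose that $n\to\infty$. Put $b=N^{1/\theta}$ and fix $\varepsilon>0$. By (H) and a union bound,
$$\max_{i,j}|Y_{ij}-x_{ij}|=O_P\big(\|X\|_F\sqrt{(\log N)/p}\big)=O_P(\sqrt{n\log N})=o_P(b).$$
The last step uses $n=O(\sqrt N)$ and $\theta<4$. By (3.1), $\mathbb P(\max|x_{ij}|\le2\varepsilon b)\le\exp(-c\varepsilon^{-\theta})$ for large $p$. Hence
$$\mathbb P(|x_{i_*j_*}|\le\varepsilon b)\le\exp(-c\varepsilon^{-\theta})+o(1).$$

Let $T'$ be the KS statistic computed with $(1,1)$ in place of $(i_*,j_*)$. By symmetry and a union bound over the positions, for every $L$,
$$\mathbb P(T_{KS}\le L)\le\exp(-c\varepsilon^{-\theta})+C\varepsilon^{-\theta}\,\mathbb P\big(T'\le L\ \big|\ |x_{11}|>\varepsilon b\big)+o(1). \tag{5.5}$$

We now work under this conditional law. By (3.1), $x_{11}=O_P(b)$. The other entries keep their original law, so $d_1$ and $d_2$ are $O_P(p^{-1/2})$. Truncation at $p^{1/\theta}$ shows that $\sum_{i\ge2}(x_{i1}^2-1)$ and $\sum_i(x_{i2}^2-1)$ are $O_P(p^{2/\theta})$. This order is both $o(p)$ and $o(b^2)$.

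With probability tending to one, therefore, $v_2\le2K^2$ and
$$w:=v_1-v_2\ge\delta^2\varepsilon^2b^2/(2p).$$
It follows that $\sqrt p\,w\to\infty$ in probability. Also $w=O_P(b^2/p)=o_P(p)$. Lemma 2.2 now yields
$$|\bar\varphi_1-\bar\varphi_2|\ge c\min(w,1)-O_P\big(\sqrt{(1+w)/p}\big)=(c-o_P(1))\min(w,1).$$
As in (2.9), $T'\to\infty$ in probability. Letting $p\to\infty$ and then $\varepsilon\to0$ in (5.5) finishes the proof. $\square$

### 5.5. Proof of Lemma 4.1

We have $\mathbb E[\hat\mu_2\mid D]=1+\delta^2$ and
$$\mathbb E[\hat\mu_4\mid D]=\frac3p\sum_i\Sigma_{ii}^2+\frac\beta p\sum_{i,k}A_{ik}^4=3(1+\delta^2)^2+\beta+O_P(\delta^2/p).$$
The last equality uses (5.4), $\operatorname{tr}D=0$, and the bounds $\mathbb ED_{ik}^2\le C/p$ and $\mathbb ED_{ik}^4\le C/p^2$ from (H).

The columns are independent given $D$. So it suffices to show that $\operatorname{Var}(\sum_iy_i^k)\le Cp$ for $k=2,4$, where $y=AX_1$ and $A$ is fixed.

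Let $y^{(m)}=y-x_{m1}Ae_m$. By Rosenthal's inequality, the coordinates of $y$ and $y^{(m)}$ are bounded in $L^8$. Since $\sum_iA_{im}^2\le C$, the binomial formula and Minkowski's inequality give
$$\sum_i\big(y_i^k-(y_i^{(m)})^k\big)=kx_{m1}\sum_iA_{im}(y_i^{(m)})^{k-1}+\rho_m,$$
$$\sum_iA_{im}(y_i^{(m)})^{k-1}=\sum_iA_{im}y_i^{k-1}+\rho_m',$$
with $\rho_m$ and $\rho_m'$ bounded in $L^2$. The variable $x_{m1}$ is independent of $y^{(m)}$. By the Efron–Stein inequality,
$$\operatorname{Var}\Big(\sum_iy_i^k\Big)\le Cp+C\,\mathbb E\sum_m\Big(\sum_iA_{im}y_i^{k-1}\Big)^2\le Cp+C\|A\|^2\sum_i\mathbb Ey_i^{2k-2}\le Cp.\qquad\square$$

## 6. Concluding remarks

Against dense, randomly oriented alternatives, and under the smoothness conditions stated above, the room for improving on [20] is as follows.

(a) With a finite fourth moment and an unknown population, no test improves on the rate of John's test. At a fixed sample size, every valid test has power bounded away from one.

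(b) An infinite fourth moment removes this ceiling, already for $n=2$. For power tails and proportional dimensions, a gain in rate requires a tail index below $8/3$.

(c) With eight moments and $p\ge n$, knowing a nonzero excess kurtosis divides the detectable $\delta^2$ by a factor of order $\sqrt{p/n}$.

The lower bounds also hold for the worst orientation, since $P_1$ is an average. The consistency results hold outside a set of orientations of vanishing Haar measure, and we do not claim them for every orientation. Finite-rank spikes do not satisfy (2.2) and are not covered. The ceiling $\pi(\alpha)$ is exact for the pair $(P_0,P_1)$, but we have not determined how closely a test valid for all populations can approach it.

## Appendix A. A formula for the derivative along the path

We use the notation of Section 5.1. The formula below requires only two moments and no density.

**Proposition A.1.** *Assume (2.1) and (2.2). Let $F$ be bounded, with bounded continuous first and second derivatives. For $0\le s<1$, identity (5.1) holds with coefficients that satisfy (5.2).*

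*Proof.* All derivatives of $F$ are evaluated at $A_sX+\delta_sG$. Let $F_{jl}$ be the $p\times p$ block of the Hessian $\nabla^2F$ belonging to columns $j$ and $l$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb EH=\delta\,\mathbb E\langle\nabla F,DX\rangle-s\delta^2\,\mathbb E\sum_j\operatorname{tr}F_{jj}. \tag{A.1}$$

Let $E$ range over the matrices $e_ie_k^\top-e_ke_i^\top$ with $i<k$. Since $D$ is symmetric with trace zero,
$$\sum_EE^2=-(p-1)I,\qquad\sum_EEDE=D,\qquad\sum_E(Eu)(Ev)^\top=(u^\top v)I-vu^\top. \tag{A.2}$$
In particular, $\sum_EE(ED-DE)=-pD$.

The law of $D$ is invariant under $D\mapsto e^{tE}De^{-tE}$. Make this substitution in $\mathbb E\langle\nabla F,EDX\rangle$, differentiate at $t=0$, and sum over $E$. The result is
$$p\,\mathbb E\langle\nabla F,DX\rangle=s\delta\sum_E\mathbb E\,\nabla^2F\big[EDX,\ (ED-DE)X\big]. \tag{A.3}$$

By the last identity in (A.2),
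$$\frac1p\sum_E(EDX_j)\big((ED-DE)X_l\big)^\top=\mathcal W(X_lX_j^\top),$$
where
$$\mathcal W(Z)=\frac1p\Big(\operatorname{tr}(D^2Z)\,I-\operatorname{tr}(DZ)\,D-DZD+ZD^2\Big).$$
The normalization (2.2) gives $\mathcal W(I)=I$. Substituting (A.3) into (A.1), we obtain
$$\frac d{ds}\mathbb EH=s\delta^2\,\mathbb E\sum_{j,l}\big\langle\mathcal W(X_lX_j^\top-\mathbf 1_{j=l}I),\,F_{jl}\big\rangle .$$

Put $B=A_s^{-1}$. Since $A_s=(1-s)I+sA$, we have $\|B\|\le K$. The corresponding block $H_{jl}$ of the Hessian of $H$ in $X$ satisfies $F_{jl}=BH_{jl}B$. Write
$$(B\,\mathcal W(Z)B)_{ik}=\sum_{m,r}T_{ikmr}Z_{mr}.$$
Then (5.1) holds with $t_{abcd}=T_{ikmr}$ for $a=(i,j)$, $b=(k,l)$, $c=(m,l)$, $d=(r,j)$, and with $t_{abcd}=0$ for all other quadruples.

The array $T$ is a sum of four arrays. Each has the form $p^{-1}M_{ik}M'_{rm}$ or $p^{-1}M_{im}M'_{rk}$, with $\|M\|,\|M'\|\le C$. Consequently
$$\sum_{i,k,m,r}T_{ikmr}^2\le C,\qquad\max_m\sum_{i,k}T_{ikmm}^2\le C/p .$$
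There are $n^2$ pairs $(j,l)$, and either of the conditions $a=b$ and $c=d$ forces $j=l$. This gives (5.2). $\square$
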